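\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\don}{\mathrm{def}^{\mathrm{on}}_n}
\newcommand{\doff}{\mathrm{def}^{\mathrm{off}}_n}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Online comparison of noise models in segmented regression:\\
An exact Le Cam deficiency for small jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

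\begin{abstract}
We ask when the online theory of jump and kink detection for one noise model is valid for another. The observations are independent and come from a regular one-parameter family, parametrized to have unit Fisher information. The parameter follows a piecewise polynomial with one change point, whose jump is at most $\delta_n\le(\log n)^{-\gamma}$ for some $\gamma>0$. A fixed fraction of the $n$ observations is historical. For any two such families, we determine up to $o(1)$ the smallest total variation error with which one stream can be converted into the other without delay. It equals $2\Phi(z_n^*)-1$, where $z_n^*$ is $\sqrt{\log n}$ times an explicit gap between the two Kullback--Leibler divergences. The corresponding offline error tends to zero. Hence two change point models can be asymptotically equivalent in the sense of Le Cam and yet at maximal distance online. The critical jump size is $(\log n)^{-1/2}$ between Poisson and Gaussian data and $(\log n)^{-1/4}$ from Cauchy to Gaussian data. Below it, every online detector and every bounded risk can be transferred.
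\end{abstract}

\noindent Keywords: Sequential detection, Le Cam deficiency, filtered experiment, Skorokhod embedding, phase transition.

\medskip
\noindent MSC2020 subject classifications: Primary 62B15, 62L12; secondary 62C20.

\section{Introduction}

Since \citet{Page54}, sequential change point detection has mostly been studied for one model and one loss function at a time. For a regression function that changes its level (a \emph{jump}) or its slope (a \emph{kink}), the usual model has Gaussian noise. In this model \citet{HLM25} obtained the online minimax rates $\log(n)/n$ and $(\log(n)/n)^{1/3}$ under in-fill asymptotics, and attained them with their FLOC detector. Both rates differ from the offline ones by a logarithmic factor.

Monitored data are often counts or have heavy tails. \citet{HLM25} themselves analyze mortality data and experiment with Student noise, and they name more general noise as a direction for further work. Offline, there is a general way to pass between noise models. A smooth regression in a regular family can be converted into a Gaussian regression with vanishing error in total variation, so the noise matters only through its Fisher information \citep{GN02}. That conversion uses future observations, however, and does not preserve stopping times.

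We compute the error of the best conversion that does preserve them, for segmented regression with small jumps. The answer shows that the logarithmic gap between online and offline estimation also separates the experiments themselves.

\subsection{Model and main results}\label{ss:model}

Let $I$ be a compact interval. A family $P=(P_\theta)_{\theta\in I}$ of distributions on $\mathbb R$, with positive densities $p_\theta$ relative to a common measure, is called \emph{regular} if the following hold for some $c_0>0$.
\begin{enumerate}[label=(R\arabic*)]
\item The function $\ell_\theta(x)=\log p_\theta(x)$ has three continuous derivatives in $\theta$, all bounded in modulus by a function $M(x)$ with $\sup_\theta\E_\theta e^{c_0M}<\infty$.
\item The Fisher information equals one on $I$.
\item There is a set $E$ with $|P_\theta(E)-P_{\theta'}(E)|\ge c_0|\theta-\theta'|$ for all $\theta,\theta'\in I$.
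\end{enumerate}
Condition (R2) fixes the variance-stabilizing parametrization. With this parametrization, one-parameter exponential families are regular on compact intervals inside the natural parameter space. So are the Gaussian, logistic, Student and Cauchy location families. In all these cases $E$ can be a half-line.

Fix a degree $d\ge1$ and $\delta_0\in(0,1/2)$. Let $\cF(\delta)$ be the set of functions $f:[0,1]\to I$ of the form
\[
f=f_-\,\I_{[0,\tau]}+f_+\,\I_{(\tau,1]},\qquad \delta_0\le\tau\le1-\delta_0,\qquad |\alpha_+-\alpha_-|\le\delta,
\]
where $f_\pm$ are polynomials of degree at most $d$ and $\alpha_\pm=f_\pm(\tau)$. We write $\Delta=\alpha_+-\alpha_-$. Only the jump $\Delta$ is restricted by $\delta$; the change in slope need not be small. The case $d=1$ is segmented linear regression. The observations $X=(X_1,\dots,X_n)$ have law $P_f^n=\bigotimes_{i}P_{f(i/n)}$. As in \citet{HLM25}, the first $k=\lfloor c_1n\rfloor$ of them are historical, with $c_1\in(0,\delta_0)$ fixed.

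Let $Q$ be a second regular family on $I$. A \emph{converter} computes $Y=(Y_1,\dots,Y_n)$ from $X$ and independent randomness, without knowing $f$. It is \emph{online} if $Y_i$ uses no observations beyond $X_1,\dots,X_{\max(i,k)}$. The \emph{online deficiency} is
\begin{equation}\label{eq:def}
\don(P\to Q)=\inf_{\text{online converters}}\ \sup_{f\in\cF(\delta_n)}\bigl\|\mathrm{Law}_f(Y)-Q_f^n\bigr\|,
\end{equation}
where $\|\cdot\|\in[0,1]$ is total variation. The infimum over all converters is Le Cam's deficiency, denoted by $\doff(P\to Q)$.

Write $K_P(a,b)=\mathrm{KL}(P_b\,\|\,P_a)$, and define
\begin{equation}\label{eq:z}
z_n(a,b)=\sqrt{\log n}\;\frac{\bigl(\sqrt{K_Q(a,b)}-\sqrt{K_P(a,b)}\bigr)_+}{|b-a|},
\qquad z_n^*=\sup_{a,b\in I,\ |b-a|\le\delta_n}z_n(a,b),
\end{equation}
with $z_n(a,a)=0$. Suppose that $\delta_n\le(\log n)^{-\gamma}$ for some fixed $\gamma>0$. We prove the following.
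\begin{enumerate}[label=\roman*.]
\item With $\Phi$ the standard normal distribution function,
\begin{equation}\label{eq:main}
\don(P\to Q)=2\Phi(z_n^*)-1+o(1);
\end{equation}
see Theorems~\ref{t:upper} and~\ref{t:lower}. In particular, the $P$-stream can imitate the $Q$-stream online if and only if $z_n^*\to0$.
\item The offline deficiency always tends to zero (Proposition~\ref{p:off}).
\item There are phase transitions in the jump size, whose location depends on the noise and on the direction of conversion (Corollary~\ref{c:ex} and Table~\ref{tab}).
\end{enumerate}

\begin{table}[h]
\centering
\caption{Necessary and sufficient conditions for a vanishing deficiency, within the range $\delta_n\le(\log n)^{-\gamma}$.}\label{tab}
\begin{tabular}{lll}\toprule
Conversion & online & offline\\\midrule
Poisson to Gaussian, and conversely & $\delta_n=o((\log n)^{-1/2})$ & always\\
Cauchy to Gaussian & $\delta_n=o((\log n)^{-1/4})$ & always\\
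Gaussian to Cauchy & always & always\\\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

\paragraph{Sequential detection}
That the Kullback--Leibler divergence governs the optimal delay to first order goes back to \citet{Lor71}; see \citet{Lai98} for general models. Recent work such as \citet{HLM25} and \citet{Moen25} combines optimal or near-optimal rates with low computational cost. These results concern particular losses. Formula \eqref{eq:main} concerns all online procedures and all bounded losses together, and it identifies the relative precision $(\log n)^{-1/2}$ at which the divergences matter.

\paragraph{Comparison of experiments}
Deficiency was introduced by \citet{LC64}. \citet{Gre96} studied exact comparison of sequential experiments, and \citet{Nor02} developed deficiency for filtered experiments, which is the idea behind \eqref{eq:def}. Offline asymptotic equivalence began with \citet{BL96} and \citet{Nus96}. The results closest to our setting are those of \citet{GN98,GN02} on non-Gaussian regression. \citet{RS18} found the order of the offline deficiency between Poisson and Gaussian models. These equivalence results treat smooth signals. We know of no earlier evaluation of a filtered deficiency for a change point model.

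\paragraph{Tools}
We use the two-point embedding of \citet{Sko65}. Embeddings were used for offline equivalence by \citet{GNe06}. \citet{MS19} realize binary experiments by stopping a Brownian motion, and \citet{LL26} reproduce one experiment from a random number of draws of another. The additional difficulty here is that exactly one output is due per input, while the parameter changes at an unknown time. Our preliminary estimators combine the window selection of \citet{Lep90} with multiscale constraints as in \citet{FMS14}. The internal alarm is a window-limited likelihood ratio test with non-anticipating estimates \citep{Lai98,LP05}.

\subsection{Organization and notation}

Section~\ref{s:upper} constructs the converter and states its guarantees. Section~\ref{s:lower} gives the matching lower bound, and Section~\ref{s:ex} evaluates it in examples. Proofs are in Section~\ref{s:proofs}, followed by a discussion in Section~\ref{s:dis}.

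We may assume $\gamma\le1$. Throughout,
\[
\theta_i=f(i/n),\quad \nu=\lfloor n\tau\rfloor,\quad \lambda=\log n,\quad
\Lambda=\lambda^{\gamma/20},\quad A=\Lambda^7,\quad W=\lceil\lambda^{16}\rceil .
\]
The Hellinger distance is given by $H^2=\int(\sqrt p-\sqrt q)^2$. Positive constants $c,C$ may change from line to line and do not depend on $n$ or $f$. We always take $n$ sufficiently large.

\section{The converter: Construction and deficiency bounds}\label{s:upper}

The converter writes input observations onto a continuous path and reads output observations off that path. Both operations are exact at two parameter values, which we call \emph{nodes}. One node is the estimated baseline. The other follows the most recent data, so that a jump is treated correctly before there is enough evidence to declare it.

\subsection{Construction}\label{ss:con}

\paragraph{Reading and writing}
Put $\rho_P(a,b)=\sqrt{2K_P(a,b)}/|b-a|$ and $\rho_P(a,a)=1$. By (R1), $K_P$ is three times continuously differentiable. On the diagonal, $K_P=\partial_bK_P=0$ and $\partial_b^2K_P=1$. Taylor's formula then shows that $\rho_P$ is Lipschitz near the diagonal.

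Fix nodes $a,b\in I$ and a gain $\rho\in[1/2,2]$. With $\varphi=\rho(b-a)$, set
\[
S(x)=\frac{\ell_b(x)-\ell_a(x)}{\varphi},\qquad \Psi(x)=\frac{e^{\varphi S(x)}-1}{\varphi}.
\]
For $a=b$, both are defined as the score at $a$ divided by $\rho$. Since $\E_a\Psi=0$,
\begin{equation}\label{eq:pair}
\frac{\Psi(x_+)-\Psi(x_-)}{\E_a\Psi_+}\;\I\{\Psi(x_-)\le0<\Psi(x_+)\}\,P_a(dx_-)P_a(dx_+)
\end{equation}
is a probability distribution. To \emph{read} a continuous path $\omega$ with $\omega(0)=0$, draw $(x_-,x_+)$ from \eqref{eq:pair}. Let $\sigma$ be the first time $u$ at which $\omega(u)-(a+\varphi/2)u$ hits $S(x_-)$ or $S(x_+)$, and return the corresponding point $X\in\{x_-,x_+\}$. The pair together with the path stopped at $\sigma$ is called a \emph{piece}.

Let $\Pi$ be the law of the piece when $\omega$ is Brownian motion with drift $a$. By optional stopping, $x_-$ is then returned with probability $\Psi(x_+)/(\Psi(x_+)-\Psi(x_-))$, and therefore $X\sim P_a$. To \emph{write} an observation $x$ means to draw a piece from $\Pi(\cdot\mid X=x)$. The same definitions apply to $Q$.

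\paragraph{Nodes}
The nodes at step $i$ are computed from $Y_1,\dots,Y_{i-1}$. Let $\psi(\theta)=Q_\theta(E)$ as in (R3), extended to a monotone bi-Lipschitz function on $\mathbb R$. A polynomial $G$ \emph{fits} a window of indices \emph{at level $t$} if
\[
\Bigl|\sum_{l\in J}\bigl(\I\{Y_l\in E\}-\psi(G(l/n))\bigr)\Bigr|\le2t\sqrt{|J|}
\qquad\text{for every interval $J$ in the window.}
\]
Choose $G$ of degree at most $d$ that fits the longest possible window ending at $i-1$ at level $\lambda$. The \emph{slow estimate} $\hat a_i$ is the projection of $G(i/n)$ onto $I$. The \emph{fast estimate} $b_i$ is defined in the same way, with constant $G$, level $\Lambda$, windows of length at most $W$, and projection onto $I\cap[\hat a_i-\lambda^{-\gamma/2},\hat a_i+\lambda^{-\gamma/2}]$.

The alarm $\hat\nu$ is the first $i$ for which
\begin{equation}\label{eq:alarm}
\sum_{l\in J}\log\frac{q_{b_l}(Y_l)}{q_{\hat a_l}(Y_l)}\ge\lambda+\log\lambda
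\end{equation}
holds for some interval $J\subset(k,i]$ with $|J|\le\lambda^6$. If there is none, $\hat\nu=\infty$. The nodes are $a_i$ and $b_i$, where
\[
a_i=b_i\quad\text{for }\hat\nu<i\le\hat\nu+W,\qquad a_i=\hat a_i\quad\text{otherwise.}
\]
The gains for writing and for reading are
\[
\rho_i=\min\{\rho_P(a_i,b_i),\rho_Q(a_i,b_i)\},\qquad \tilde\rho_i=\rho_Q(a_i,b_i).
\]

\paragraph{The stack}
One output needs a random number of inputs. Unused inputs therefore wait, unexamined, in a stack ordered from newest to oldest. A \emph{request} takes the item of random rank $R\ge1$, where
\begin{equation}\label{eq:rank}
\Pr(R>z)=\frac{A}{A+z},\qquad z=0,1,2,\dots
\end{equation}
The heavy tail of $R$ keeps a reserve of recent items at every time scale. Algorithm~\ref{alg} gives step $i>k$; the stack and the path are initially empty. If a loop never ends, all remaining outputs are set to a fixed value. The historical outputs $Y_1,\dots,Y_k$ come from two preliminary runs, described in the proof of Theorem~\ref{t:upper}.

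\begin{algorithm}[h]
\caption{Step $i$ of the online converter}\label{alg}
\begin{algorithmic}[1]
\State put $X_i$ on the stack, and delete $X_{i-W}$ if it is still there
\State start reading the unread increments of the path, with family $Q$, nodes $a_i,b_i$ and gain $\tilde\rho_i$
\While{the written path ends before the reading is finished}
\State draw a new rank $R$ from \eqref{eq:rank}
\State remove the $R$-th item $x$ from the stack; if there is none, draw a dummy $x\sim P_{a_i}$
\State write $x$ with family $P$, nodes $a_i,b_i$ and gain $\rho_i$, and append the piece to the path
\EndWhile
\State output the result of the reading as $Y_i$, and keep the unread part of the path
\end{algorithmic}
\end{algorithm}

\subsection{Deficiency bounds}

\begin{theorem}\label{t:upper}
Let $P,Q$ be regular and $\delta_n\le(\log n)^{-\gamma}$ for some $\gamma>0$. In the model of Section~\ref{ss:model}, the online converter above satisfies, uniformly in $f\in\cF(\delta_n)$,
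\[
\bigl\|\mathrm{Law}_f(Y)-Q_f^n\bigr\|\le2\Phi\bigl(z_n(\alpha_-,\alpha_+)\bigr)-1+o(1).
\]
\end{theorem}

The only error that survives arises between the change and the alarm. This period lasts at most about $2\lambda/\Delta^2$ steps, during which the drift of the path is off by $(\rho_Q-\rho_P)_+|\Delta|$. The resulting Gaussian shift has norm about $2z_n$. An offline converter can learn of the alarm in advance and so avoid this period.

\begin{proposition}\label{p:off}
Under the assumptions of Theorem~\ref{t:upper}, $\doff(P\to Q)\to0$.
\end{proposition}

A stopping time with values at least $k$, applied to the output of an online converter, is a randomized stopping time for the input. This gives the following consequence of Theorem~\ref{t:upper}.

\begin{corollary}\label{c:transfer}
Under the assumptions of Theorem~\ref{t:upper}, suppose $z_n^*\to0$. Consider any online detector for the $Q$-model that does not stop before $k$, together with any report made on stopping, such as the type or location of the change. Then there is a randomized online detector for the $P$-model whose alarm time and report have the same joint law up to $o(1)$ in total variation. The error is uniform over detectors and over $f\in\cF(\delta_n)$, and it bounds the difference of the risks for every loss with values in $[0,1]$.
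\end{corollary}

\section{Lower deficiency bounds}\label{s:lower}

The bound of Theorem~\ref{t:upper} cannot be improved, even when the signal is piecewise constant and both levels are known.

\begin{theorem}\label{t:lower}
Let $P,Q$ be regular, and let $\alpha_-,\alpha_+\in I$ depend on $n$ with $\Delta\to0$. For every sequence of online converters,
\[
\sup_f\bigl\|\mathrm{Law}_f(Y)-Q_f^n\bigr\|\ge2\Phi\bigl(z_n(\alpha_-,\alpha_+)\bigr)-1-o(1),
\]
where $f$ ranges over the step functions from $\alpha_-$ to $\alpha_+$ with $\tau\in[\delta_0,1-\delta_0]$. If instead $\alpha_\pm$ are fixed and $K_Q(\alpha_-,\alpha_+)>K_P(\alpha_-,\alpha_+)$, the supremum tends to one.
\end{theorem}

Theorems~\ref{t:upper} and~\ref{t:lower} together give \eqref{eq:main}. The proof of the lower bound sharpens the argument with disjoint alarm windows in \citet[Chapter~6]{KK11} and \citet{HLM25}. It uses only the task of raising an alarm within a given time after the change. Asymptotically, then, no online decision problem with loss in $[0,1]$ separates the two models more than timely detection does.

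\section{Examples}\label{s:ex}

Let $\mathcal N$ denote the family $\mathcal N(\theta,1)$.

\begin{corollary}\label{c:ex}
\begin{enumerate}[label=\roman*.]
\item Let $P$ be a one-parameter exponential family as in Section~\ref{ss:model}, and let $s_*>0$ be the largest absolute skewness of its sufficient statistic on $I$. For every sequence $\delta_n\ge0$, both $\don(P\to\mathcal N)$ and $\don(\mathcal N\to P)$ equal
\[
2\Phi\Bigl(\frac{s_*\delta_n\sqrt{\log n}}{12\sqrt2}\Bigr)-1+o(1).
\]
\item Let $P$ be the Cauchy location family with scale $1/\sqrt2$. For every sequence $\delta_n\ge0$,
\[
\don(P\to\mathcal N)=2\Phi\Bigl(\frac{\delta_n^2\sqrt{\log n}}{8\sqrt2}\Bigr)-1+o(1).
\]
If $\delta_n\le(\log n)^{-\gamma}$ for some $\gamma>0$, then $\don(\mathcal N\to P)\to0$.
\end{enumerate}
\end{corollary}

For Poisson counts with mean $\theta^2/4$ we have $s_*=2/\min I$. With $\delta_n=(\log n)^{-1/4}$, the Poisson and Gaussian models are asymptotically equivalent by Proposition~\ref{p:off}, while both online deficiencies tend to one.

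\section{Proofs}\label{s:proofs}

For the upper bounds we fix an arbitrary sequence $f=f_n\in\cF(\delta_n)$ and write $z=z_n(\alpha_-,\alpha_+)$. The jump is called \emph{large} if $|\Delta|\ge\lambda^{-2}$. Passing to subsequences, we may assume that it is large for all $n$ or for none. We write ``w.h.p.'' for ``with probability tending to one''. A family of events is \emph{negligible} if their probabilities are uniformly $O(\lambda^{-r})$ for every $r$. The polynomials $f_\pm$ are bounded on intervals of length at least $\delta_0$, so their derivatives are bounded by $C$ on $[0,1]$.

\subsection{Auxiliary results}

Part i of the first lemma is a version of an inequality of \citet{KLS86}.

\begin{lemma}\label{l:comp}
\begin{enumerate}[label=\roman*.]
\item Let $\bP,\bQ$ be laws of a sequence $(\zeta_j)_{j\ge0}$ with the same initial law. Let $H_j$ be the Hellinger distance between the conditional laws of $\zeta_j$ given the past. For every $\varepsilon>0$,
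\[
\|\bP-\bQ\|\le\bQ\Bigl(\sum_jH_j^2>\varepsilon\Bigr)+\sqrt{6\varepsilon}.
\]
\item Let $\bR_n,\bQ_n$ be laws of Brownian motion with bounded predictable drifts, observed up to a stopping time that is finite under both. The drifts and the stopping time may use independent auxiliary variables. Let $\beta$ be the difference of the drifts. If $\bQ_n(\int\beta^2\le v_n)\to1$ for a bounded sequence $v_n$, then $\bR_n$ is contiguous to $\bQ_n$ and
\[
\|\bR_n-\bQ_n\|\le2\Phi(\sqrt{v_n}/2)-1+o(1).
\]
\item Let $x_i\ge0$ be predictable with $\sum_ix_i\to0$ in probability, and let $y_i\ge0$ have bounded conditional means. Then $\sum_ix_iy_i\to0$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
i. It suffices to treat a finite horizon $m$. Let $V_j^2$ be the likelihood ratio of $\bP$ to $\bQ$ up to time $j$. Under $\bQ$,
\[
\E[(V_j-1)^2\mid\text{past}]\le(V_{j-1}-1)^2+V_{j-1}H_j^2 .
\]
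Stop at $m$, or when $|V_j-1|\ge1/2$, or just before $\sum H_j^2$ exceeds $\varepsilon$, whichever comes first. The stopped value $V$ satisfies $\E(V-1)^2\le3\varepsilon/2$. On $\{\sum H_j^2\le\varepsilon\}$ we have $(1-V_m^2)_+\le2|V-1|$. Now use $\|\bP-\bQ\|=\E(1-V_m^2)_+$.

ii. Let $\bR_n^\circ$ use the drift of $\bR_n$ until $\int\beta^2$ reaches $v=v_n+1/n$, and that of $\bQ_n$ afterwards. By Girsanov's theorem and a time change, $L=d\bR_n^\circ/d\bQ_n$ has the form $\exp(B_t-t/2)$ for a $\bQ_n$-Brownian motion $B$ and a stopping time $t\le v$. Convexity gives $\E L^2\le e^v$ and $\E(1-L)_+\le2\Phi(\sqrt v/2)-1$. Thus $\bR_n^\circ$ is contiguous to $\bQ_n$. In particular the switch of drifts has $\bR_n^\circ$-probability $o(1)$, so $\|\bR_n-\bR_n^\circ\|\to0$.

iii. Stop just before $\sum x_i$ exceeds $\varepsilon$, and apply Markov's inequality.
\end{proof}

\begin{lemma}\label{l:emb}
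Consider reading and writing for a regular family $P$, with $|\theta-a|+|\theta-b|\le c$ and $\rho\in[1/2,2]$.
\begin{enumerate}[label=\roman*.]
\item For each integer $r\ge1$ there is $\varepsilon_r>0$ with the following property. Let $\omega$ be Brownian motion with a predictable drift bounded by $C$. Suppose that stopping times divide time into at most $m$ phases, in each of which the drift stays in an interval of length $\varepsilon_r$ known at the start of the phase. Then $\E\sigma^r\le C_{r,m}$ and $\Pr(\sigma\ge c)\ge c$.
\item Let $\omega$ have constant drift $a+\rho(\theta-a)$. The law of the piece obtained by reading $\omega$ is within Hellinger distance $C|\theta-a||\theta-b|$ of the law obtained by writing $X\sim P_\theta$. Moreover,
\[
\bigl|\E\sigma-\rho_P(a,b)^2/\rho^2\bigr|\le C|\theta-b|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|S|\le2M$ and $|\Psi|\le2Me^{|b-a|M}$. Also $\E_a\Psi^2=\rho^{-2}+O(|b-a|)$ and $\E_a\Psi^4\le C$, so $\E_a\Psi_+=\E_a\Psi_-\ge c$. Hence, under \eqref{eq:pair}, $M(x_-)+M(x_+)$ has a bounded exponential moment, and both $|S(x_-)|$ and $|S(x_+)|$ exceed $c$ with probability at least $c$. The latter fact gives $\Pr(\sigma\ge c)\ge c$.

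Condition on the pair and put $y=S(x_+)-S(x_-)$. In each phase, the drift of $\omega(u)-(a+\varphi/2)u$ either has a fixed sign or is bounded by $\varepsilon_r$. In the first case apply It\^o's formula to the squared distance from the end point that the drift points away from. In the second apply it to $\cosh((4\varepsilon_r+1/y)x)$, where $x$ is the distance from an end point. In both cases, from any stopping time, the expected remaining time in the phase before exit is at most $4y^2e^{1+4\varepsilon_ry}$. The $r$-th moment of the time spent in the phase is therefore at most $r!\,(4y^2e^{1+4\varepsilon_ry})^r$. This has bounded expectation under \eqref{eq:pair} when $\varepsilon_r$ is small, which proves i.

For ii, note that $X$ is a function of the piece. The log-densities of the written and the read piece relative to $\Pi$ are
\[
\ell_\theta(X)-\ell_a(X)\qquad\text{and}\qquad
\rho(\theta-a)S(X)-\tfrac12\rho^2(\theta-a)(\theta-b)\,\sigma .
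\]
The second follows from Girsanov's theorem, because $\omega(\sigma)-a\sigma=S(X)+\varphi\sigma/2$. The function $\theta\mapsto\rho(\theta-a)S$ is the linear interpolant of $\ell_\theta-\ell_a$ at the nodes. So the log-densities differ by at most $C|\theta-a||\theta-b|(M(X)+\sigma)$. The variable $M(X)+\sigma$ has a bounded second moment under both laws. For the read piece this follows from part i. For the written piece it follows from part i and the Cauchy--Schwarz inequality, since the density is at most $e^{|\theta-a|M}$. The inequality $(\sqrt p-\sqrt q)^2\le(\log p-\log q)^2(p+q)/4$ now gives the Hellinger bound.

If $\theta=b$, the reading has law $P_b$, and Wald's identity gives $\varphi\,\E\sigma/2=\E_bS=K_P(a,b)/\varphi$. Thus $\E\sigma=\rho_P^2/\rho^2$. For $a=b$ the same follows from $\E\sigma=\E_aS^2$. Replacing $b$ by $\theta$ changes the drift by $\rho(\theta-b)$. The law of the piece then changes by $O((\theta-b)^2)$ in Kullback--Leibler divergence, hence by $O(|\theta-b|)$ in Hellinger distance. As $\E\sigma^2$ is bounded under both laws, $\E\sigma$ changes by $O(|\theta-b|)$.
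\end{proof}

\subsection{Accuracy of the nodes}

Put $w_i=W$ and $\bar e_i=C\lambda/\sqrt n$ for $i\le\nu$. For $i=\nu+u$ with $u\ge1$, put
\[
w_i=\min(u,W),\qquad
\bar e_i=\frac{C\lambda}{\sqrt n}+C\min\Bigl(|\Delta|+\frac un,\ \frac{\lambda}{\sqrt u}\Bigr).
\]
Then $\sum_i\bar e_i^{\,2}\le C\lambda^3$ and $\max_i\bar e_i\le\lambda^{-\gamma/2}$. For the analysis only, we \emph{guard} the slow estimate: whenever $|\hat a_i-\theta_i|>\bar e_i$, we replace $\hat a_i$ by $\theta_i$.

\begin{lemma}\label{l:nodes}
Let $Y\sim Q_f^n$, and use the guarded estimates.
\begin{enumerate}[label=\roman*.]
\item W.h.p.\ the guard is never used. If the jump is large, then w.h.p.\ $|\hat a_i-\alpha_-|\le n^{-1/3}$ for all $\nu<i\le\nu+3\lambda/\Delta^2$.
\item The events $\{|b_i-\theta_i|>C\Lambda/\sqrt{w_i}\}$ are negligible.
\item W.h.p.\ $\hat\nu\in(\nu,\nu+2W]\cup\{\infty\}$. If the jump is large, then for every $\kappa>0$, w.h.p.\ $\hat\nu\le\nu+(2+\kappa)\lambda/\Delta^2$.
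\end{enumerate}
\end{lemma}

\begin{proof}
Suppose two polynomials of degree at most $d$ both fit the last $m$ indices before $i$ at level $t$. By Markov's polynomial inequality, their difference keeps its sign and at least half of its maximal modulus on a fixed fraction of $[(i-m)/n,i/n]$. Since $\psi$ is monotone and bi-Lipschitz, the difference is at most $Ct/\sqrt m$ on that whole interval, provided $m\ge C$. For smaller $m$, all estimates are within $\operatorname{diam}I$ of $\theta_i$, which suffices below.

i. By Hoeffding's inequality, w.h.p.
\begin{equation}\label{eq:hoef}
\Bigl|\sum_{l\in J}\bigl(\I\{Y_l\in E\}-\psi(\theta_l)\bigr)\Bigr|\le\lambda\sqrt{|J|}\qquad\text{for all intervals }J.
\end{equation}
Work on this event. For $i\le\nu$, the polynomial $f_-$ fits the entire past, which has length at least $k$. This gives the error $C\lambda/\sqrt n$. For $i=\nu+u$, the polynomial $f_+$ fits the last $u-1$ indices, which gives the error $C\lambda/\sqrt u$. If $(|\Delta|+u/n)\sqrt u\le c\lambda$, then $f_-$ still fits the entire past, so the chosen $G$ satisfies $|G(i/n)-f_-(i/n)|\le C\lambda/\sqrt n$. Otherwise $\lambda/\sqrt u\le C(|\Delta|+u/n)$. In all cases $|\hat a_i-\theta_i|\le\bar e_i$. For a large jump and $u\le3\lambda/\Delta^2\le3\lambda^5$, the first alternative holds, and the second claim follows.

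ii. Outside an event of probability $2W^2e^{-2\Lambda^2}$, \eqref{eq:hoef} holds with $\Lambda$ in place of $\lambda$ for all intervals among the last $W$ indices. Then the constant $\theta_i$ fits the last $w_i-1$ indices at level $\Lambda$. The final projection does not increase the error, because its range contains $\theta_i$.

iii. Let $\xi_l$ be the summands in \eqref{eq:alarm}. By (R1),
\[
\E[e^{\xi_l}\mid\text{past}]
=1+\E_{\hat a_l}\Bigl[\Bigl(\frac{q_{b_l}}{q_{\hat a_l}}-1\Bigr)\Bigl(\frac{q_{\theta_l}}{q_{\hat a_l}}-1\Bigr)\Bigr]\le1+C\bar e_l .
\]
For $l\notin(\nu,\nu+W]$ we have $\bar e_l\le C\lambda^{-7}$. Apply the maximal inequality for supermartingales from each starting point. The probability that \eqref{eq:alarm} holds for some admissible $J$ disjoint from $(\nu,\nu+W]$ is then at most $2ne^{-\lambda-\log\lambda}=2/\lambda$. This proves the first claim.

For a large jump take $\kappa\le1$ and $J=(\nu,\nu+(2+\kappa)\lambda/\Delta^2]$. By i, w.h.p.\ each $\xi_l$ with $l\in J$ has conditional mean
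\[
K_Q(\hat a_l,\theta_l)-K_Q(b_l,\theta_l)\ge(1-o(1))\Delta^2/2-C(b_l-\theta_l)^2
\]
and conditional variance at most $C\Delta^2+C(b_l-\theta_l)^2$. By ii, w.h.p.\ $\sum_J(b_l-\theta_l)^2\le C\Lambda^2\log W=o(\lambda)$. Hence $\sum_J\xi_l\ge(1+\kappa/2-o(1))\lambda-O_P(\sqrt\lambda)$, and \eqref{eq:alarm} holds w.h.p.
\end{proof}

Write $e_i=|\theta_i-a_i|$, $g_i=|\theta_i-b_i|$ and $\cC=\{i:|i-\nu|\le4W\}$. We shall use only the following properties of the nodes, where probabilities refer to outputs with the exact target law.
\begin{enumerate}[label=(N\arabic*)]
\item Always $e_i,g_i\le2\lambda^{-\gamma/2}$. W.h.p.\ $e_i\le\bar e_i$ for all $i\notin\cC$.
\item The events $\{g_i>C\Lambda/\sqrt{w_i}\}$ are negligible.
\item There is a predictable set $\cB$ of \emph{blind} steps such that $\sum_{i\notin\cB,\ a_i\ne b_i}e_i^4\to0$ in probability. Either $\cB=\emptyset$, or the jump is large and $\cB$ is an interval starting at $\nu+1$. In the second case, for every $\kappa>0$, w.h.p.\ $|\cB|\le(2+\kappa)\lambda/\Delta^2$ and $|a_i-\alpha_-|\le n^{-1/3}$ on $\cB$.
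\end{enumerate}
Lemma~\ref{l:nodes} gives (N1) and (N2) for the guarded nodes. For (N3) with a large jump, take $\cB=(\nu,\hat\nu]$. W.h.p.\ the sum then involves only $i\le\nu$ and $i>\nu+W$, and it is at most $C\lambda^4/W$. Otherwise take $\cB=\emptyset$. Splitting at $u=\lambda^6$ shows that $\sum_i\bar e_i^{\,4}\le C\lambda^{-2}$ in this case.

\subsection{Analysis of the converter}

\begin{proposition}\label{p:core}
Run Algorithm~\ref{alg} on an interval of indices starting at $i_0+1$. Let the nodes take finitely many values, and let them depend on earlier outputs and on auxiliary data independent of the inputs. Assume (N1)--(N3), and put $\bar z=0$ in the case $\cB=\emptyset$ and $\bar z=z$ in the other case. Suppose $\bar z$ is bounded. Then the joint law of the auxiliary data and the outputs is within $2\Phi(\bar z)-1+o(1)$ of the law in which the outputs are drawn independently from $Q_{\theta_i}$. It is also contiguous to that law.
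\end{proposition}

\begin{proof}
Number the requests by $j$, and let $i(j)$ be the step in which request $j$ is made. Put
\[
\mu_i=a_i+\rho_i(\theta_i-a_i),\qquad \tilde\mu_i=a_i+\tilde\rho_i(\theta_i-a_i).
\]
Let $\bP$ be the law of the actual run. We compare it with two laws that use no inputs. In both, the path is a Brownian motion with drift, revealed as it is read. At each request a pair is drawn from \eqref{eq:pair}, and its exit rule decides where that piece ends.
\begin{itemize}
\item Under $\bR$, the drift is $\mu_{i(j)}$ throughout piece $j$.
\item Under $\bQ$, the drift is $\tilde\mu_i$ throughout step $i$. After the last step it is the same as under $\bR$.
\end{itemize}

Let $t_i$ be the length of path read in step $i$, and $\sigma_j$ the length of piece $j$. Let $N_i$ be the number of requests in step $i$, and $L_j$ the number of steps that end while $j$ is the latest piece. Under $\bR$, a step meets at most two constant drifts. Under $\bQ$, the drift during a piece is $\theta_i+o(1)$, and the index range splits into $O(1/\varepsilon_r)$ intervals on which $\theta_i$ varies by at most $\varepsilon_r/2$. So Lemma~\ref{l:emb}\,i applies to all steps and pieces under both laws.

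If $N_i>m$, then either $t_i>c'm$, or the first $m$ pieces of step $i$ have total length at most $c'm$. For small $c'$ the latter has conditional probability at most $e^{-cm}$. The same argument applies to $L_j$. Hence, under $\bR$ and under $\bQ$,
\begin{equation}\label{eq:mom}
t_i,\ N_i,\ \sigma_j,\ L_j\quad\text{have bounded conditional moments of every fixed order,}
\end{equation}
given the history at the start of the step or piece. Lemma~\ref{l:emb}\,ii and the choice of gains give
\begin{equation}\label{eq:rates}
\bigl|\E_{\bQ}[t_i\mid\text{past}]-1\bigr|\le Cg_i,\qquad
\E_{\bR}[\sigma_j\mid\text{past}]\ge1-Cg_{i(j)} .
\end{equation}

\paragraph{Step 1: The outputs under $\bQ$}
Give index $i$ the weight $\bar e_i^{\,2}+\I\{i\in\cC\}$. The total weight is $O(W)$. By Markov's inequality, for any negligible family of events,
\begin{equation}\label{eq:weight}
\text{w.h.p.\ the indices at which the event occurs have total weight at most }\lambda^{-4}.
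\end{equation}
In particular none of these indices lies in $\cC$. Under the target law, (N1) and (N2) therefore give w.h.p.
\begin{equation}\label{eq:eg}
\sum_ie_i^2g_i^2\le C\lambda^{-\gamma}\Lambda^2\log W+C\lambda^3\Lambda^2/W+C\lambda^{-4}\to0 .
\end{equation}
By Lemma~\ref{l:emb}\,ii, the conditional law of $Y_i$ under $\bQ$ is within Hellinger distance $Ce_ig_i$ of $Q_{\theta_i}$. Lemma~\ref{l:comp}\,i shows that the outputs under $\bQ$ are within $o(1)$ of the target law. All w.h.p.\ statements about the nodes thus hold under $\bQ$ as well.

\paragraph{Step 2: From $\bQ$ to $\bR$}
Let $\rho_*,\tilde\rho_*$ be the two gains at the nodes $(\alpha_-,\alpha_+)$, and put $m_i=\theta_i+(\rho_*-1)\Delta\,\I\{i\in\cB\}$. Define predictable errors by
\[
\mu_i=m_i+\epsilon_i,\qquad
\tilde\mu_i=m_i+(\tilde\rho_*-\rho_*)\Delta\,\I\{i\in\cB\}+\tilde\epsilon_i .
\]
We have $\mu_i-\theta_i=(\rho_i-1)(\theta_i-a_i)$, and the gains are Lipschitz and equal to one on the diagonal. So $|\epsilon_i|\le Ce_i|b_i-a_i|$ off $\cB$, and w.h.p.\ $|\epsilon_i|\le C(e_ig_i+n^{-1/3})$ on $\cB$. The same holds for $\tilde\epsilon_i$. By (N3) and \eqref{eq:eg}, $\sum_i(\epsilon_i^2+\tilde\epsilon_i^2)\to0$ in $\bQ$-probability. By \eqref{eq:mom} and Lemma~\ref{l:comp}\,iii, so do $\sum_j\sigma_j\epsilon_{i(j)}^2$ and $\sum_it_i\tilde\epsilon_i^2$.

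Next we bound the variation of $m_i$ within pieces. Its increments are $O(1/n)$, except for additional terms $O(\delta_n)$ at no more than two indices, which w.h.p.\ lie in $\cC$. Let $i[u]$ be the step in progress at path time $u$. Then w.h.p.
\[
\sum_j\int_{\text{read part of piece }j}(m_{i(j)}-m_{i[u]})^2\,du\le\frac{C}{n^2}\sum_j\sigma_jL_j^2+C\delta_n^2\sigma^*,
\]
where $\sigma^*$ is the largest length of a piece that is the latest one at the end of a step in $\cC$. The first term has expectation $O(1/n)$. By \eqref{eq:mom}, the probability that the latest piece at the end of step $l$ is longer than $\Lambda$ is at most $C_r\Lambda^{-r}\sum_{i\le l}(1+l-i)^{-2}$. Hence $\sigma^*\le\Lambda$ w.h.p., and the right-hand side tends to zero in probability.

The difference $\beta$ between the drifts of $\bR$ and $\bQ$ therefore satisfies
\[
\Bigl(\int\beta^2\Bigr)^{1/2}\le(\tilde\rho_*-\rho_*)|\Delta|\Bigl(\sum_{i\in\cB}t_i\Bigr)^{1/2}+o_P(1).
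\]
If $\cB$ is not empty, (N3), \eqref{eq:mom} and \eqref{eq:rates} give $\sum_{\cB}t_i\le(2+o_P(1))\lambda/\Delta^2$. Since $z=(\tilde\rho_*-\rho_*)\sqrt{\lambda/2}$, we get $\int\beta^2\le4\bar z^2+o_P(1)$ in either case. By Lemma~\ref{l:comp}\,ii,
\begin{equation}\label{eq:RQ}
\|\bR-\bQ\|\le2\Phi(\bar z)-1+o(1),\qquad\text{and $\bR$ is contiguous to $\bQ$.}
\end{equation}

\paragraph{Step 3: The cost of one request}
Let $\zeta_j$ consist of the rank $R_j$, the piece $j$, and the reading pairs drawn before the next request. Let $\zeta_0$ contain everything that precedes the first request, apart from the inputs. Under $\bP$, the variables $\zeta_0,\dots,\zeta_{j-1}$ determine which indices are in the stack at request $j$. The corresponding values have not been examined, so they still have the laws $P_{\theta_l}$. Thus piece $j$ is obtained by writing a sample from a mixture of the $P_{\theta_l}$ and $P_{a_i}$, where $i=i(j)$.

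We add ranks to $\bR$ as follows. When piece $j$ is complete, draw $R_j$ from its conditional law under $\bP$ given that piece and the past. This does not affect the path. The Hellinger distance $H_j$ between the conditional laws of $\zeta_j$ under $\bP$ and $\bR$ is now the distance between the two laws of the piece.

For $\max(i-W,i_0)\le l<i$, let $Z_j(l)$ be the number of items with index greater than $l$ in the stack at request $j$. Put
\[
J_j(l)=\I\{R_j>Z_j(l)\},\qquad \pi_j(l)=\frac{A}{A+Z_j(l)} .
\]
By (R1), $\|p_{\theta'}/p_\theta-1\|_{L^2(P_\theta)}\le C|\theta'-\theta|$ for nearby parameters. The triangle inequality in $L^2(P_{\theta_i})$ bounds the Hellinger distance between the mixture and $P_{\theta_i}$ by $C$ times the mean absolute error of the parameter. With Lemma~\ref{l:emb}\,ii, this gives
\begin{equation}\label{eq:Hj}
H_j\le C\Bigl(e_ig_i+\frac Wn+\delta_n\pi_j(\nu)\,\I\{\nu<i\le\nu+W\}+e_i\,\pi_j\bigl(\max(i-W,i_0)\bigr)\Bigr).
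\end{equation}

We also need
\begin{equation}\label{eq:miss}
\bR(J_j(l)=1\mid\text{past})\ge\pi_j(l)/2 .
\end{equation}
Let $h$ and $h_1$ be the conditional densities of the piece under $\bP$, without and with conditioning on $J_j(l)=1$. Let $h_0$ be its density under $\bR$. The left-hand side of \eqref{eq:miss} is at least
\[
\pi_j(l)\int\frac{h_0h_1}{h}\ge\pi_j(l)\Bigl(\int\sqrt{h_0h_1}\Bigr)^2
\]
by the Cauchy--Schwarz inequality. All parameters in the mixture are within $o(1)$ of $\theta_i$, so the last integral is $1-o(1)$. This proves \eqref{eq:miss}.

\paragraph{Step 4: The reserve of recent items}
Call step $i$ \emph{calm} if the following hold within the steps of the run that lie in $[i-W,i]$.
\begin{enumerate}[label=(\alph*)]
\item Each step $l$ has $g_l\le C\Lambda/\sqrt{w_l}$.
\item Any $m$ consecutive steps satisfy $\sum(t_l-1-Cg_l)\le\Lambda\sqrt m$.
\item Each step has at most $\Lambda$ requests, and any $m$ consecutive requests satisfy $\sum(1-Cg_{i(j)}-\sigma_j)\le\Lambda\sqrt m$.
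\item For each $l$ with $\max(i-W,i_0)\le l<i$, any consecutive requests made after step $l$ satisfy $\sum J_j(l)\ge\frac14\sum\pi_j(l)-\Lambda$.
\end{enumerate}
Failure of (a) is negligible under the target law. Failure of (b) is negligible under $\bQ$, and failure of (c) under $\bR$. This follows from \eqref{eq:mom}, \eqref{eq:rates}, Burkholder's inequality and a union bound over $O(\Lambda^2W^2)$ sums. By \eqref{eq:miss}, $\exp\sum(\pi_j(l)/4-J_j(l))$ is a supermartingale under $\bR$ from every starting request. So failure of (d) is negligible under $\bR$.

Apply \eqref{eq:weight} to each condition under its own law, and transfer the conclusions to $\bR$ by Step~1 and \eqref{eq:RQ}. Under $\bR$, w.h.p.\ all steps in $\cC$ are calm and
\begin{equation}\label{eq:calm}
\sum_{i\text{ not calm}}\bar e_i^{\,2}\le4\lambda^{-4}.
\end{equation}

We claim that every request $j'$ in a calm step $i$ satisfies
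\begin{equation}\label{eq:stock}
\pi_{j'}(l)^2\le\frac{2A^2}{i-l},\qquad\max(i-W,i_0)\le l<i .
\end{equation}
Fix $l$ and drop it from the notation. Let $j_0$ be the first request after step $l$. Take $j_0\le j<j'$, and put $m=j'-j$ and $s=i-i(j)$. The pieces $j,\dots,j'-1$ are read within the steps $i(j),\dots,i$, so their total length is at most that of these steps. If $s<m$, then (a) bounds the sum of the $g$'s over these steps by $C\Lambda\sqrt m$. Conditions (b) and (c) then give $m-C\Lambda^2\sqrt m\le s+1+C\Lambda\sqrt m$. Hence $s\ge m-\Lambda^3\sqrt m$ in all cases. Counting arrivals and removals, and using (d), we obtain
\begin{equation}\label{eq:balance}
Z_{j'}-Z_j=s-m+\sum_{r=j}^{j'-1}J_r\ge\frac14\sum_{r=j}^{j'-1}\pi_r-\Lambda^3\sqrt m-\Lambda .
\end{equation}

Put $y=\sqrt{j'-j_0+1}$. If $y^2\le(i-l)/2$, then $Z_{j'}\ge(i-l)/2$ and \eqref{eq:stock} holds. Otherwise it suffices to show $A+Z_{j'}\ge y$. Suppose this fails, so that $y>A=\Lambda^7$. Let $j$ be the last request in $[j_0,j')$ with $A+Z_j\ge2y$, or $j=j_0$ if there is none. All requests strictly between $j$ and $j'$ have $\pi_r\ge A/(2y)$, so \eqref{eq:balance} gives
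\[
Z_{j'}-Z_j\ge\frac{(m-1)A}{8y}-\Lambda^3\sqrt m-\Lambda .
\]
In the first case the left-hand side is less than $-y$. Minimizing over $m$ shows that the right-hand side is at least $-2y/\Lambda-1-\Lambda>-y$. In the second case $m=y^2-1$, and the right-hand side exceeds $y$, whereas $Z_{j'}<y$. Both cases are contradictory, and \eqref{eq:stock} follows.

\paragraph{Step 5: From $\bR$ to $\bP$}
Insert \eqref{eq:stock} into \eqref{eq:Hj}. Under $\bR$, w.h.p.
\[
\sum_jH_j^2\le C\sum_iN_i\Bigl(e_i^2g_i^2+\frac{W^2}{n^2}\Bigr)
+C\Lambda A^2\Bigl(\delta_n^2\log W+\sum_i\frac{e_i^2}{\min(W,i-i_0)}\Bigr)
+C\sum_{i\text{ not calm}}N_i\bar e_i^{\,2}.
\]
The first term tends to zero in probability by \eqref{eq:eg}, contiguity and Lemma~\ref{l:comp}\,iii. By (N1), the second is w.h.p.\ at most $C\lambda^{3\gamma/4}(\lambda^{-\gamma}\log W+\lambda^3/W)\to0$. The third is $O_P(\lambda^{-1/2})$ by \eqref{eq:calm}, the Cauchy--Schwarz inequality and $\E\sum_iN_i^2\bar e_i^{\,2}\le C\lambda^3$. Lemma~\ref{l:comp}\,i gives $\|\bP-\bR\|\to0$. Together with \eqref{eq:RQ} and Step~1, this proves the proposition.
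\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
The bound is trivial along subsequences with $z\to\infty$, so assume that $z$ is bounded.

First observe that the guard can be removed after an application of Proposition~\ref{p:core}. The guarded and unguarded runs coincide until the guard is first used. That event is determined by the outputs and the auxiliary data. It has probability $o(1)$ under the target law, and hence, by contiguity, in the guarded run.

\emph{Historical data.} We use sample splitting, as in \citet{Nus96}. Divide $\{1,\dots,k\}$ into two consecutive halves. Fit a polynomial to the inputs of the first half at level $\lambda$, using (R3) for $P$; take zero if none fits. By the proof of Lemma~\ref{l:nodes}, w.h.p.\ it is within $C\lambda/\sqrt n$ of $f_-$ on that half, and hence on $[0,1]$ with a larger constant. Run Algorithm~\ref{alg} on the second half, with $a_i=b_i$ equal to the projection of this polynomial onto $I$. After guarding, (N1)--(N3) hold with $\cB=\emptyset$. By Proposition~\ref{p:core}, up to $o(1)$ the outputs have the target law and are independent of the first half. Now fit a polynomial to these outputs, and convert the first half in the same way. This produces $Y_1,\dots,Y_k$ from $X_1,\dots,X_k$ with error $o(1)$.

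\emph{Monitoring period.} At a cost of $o(1)$ we may take $Y_1,\dots,Y_k$ to have exactly the target law. They are independent of the remaining inputs and serve as auxiliary data. We have verified (N1)--(N3) for the guarded nodes of Section~\ref{ss:con}. Proposition~\ref{p:core} with $i_0=k$ gives the bound. Since the sequence $f_n$ was arbitrary, the bound is uniform.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:off}]
Split the observations into those with even and with odd indices. Each half is a model of the same kind on an equidistant grid of about $n/2$ points, and their change indices differ by at most one. Below, indices are counted within a half.

Compute the alarm \eqref{eq:alarm} from the odd inputs, with $P$ in place of $Q$, and call it $\nu^*$. Convert the even half as before, but set $a_i=b_i$ on $(\nu^*-W,\nu^*+W]$ and $a_i=\hat a_i$ elsewhere. The interval is empty if $\nu^*=\infty$. By Lemma~\ref{l:nodes}\,iii, w.h.p.\ it is contained in $\cC$, and it contains $(\nu,\nu+W]$ if the jump is large. Hence (N1)--(N3) hold with $\cB=\emptyset$, whatever the size of the jump. By Proposition~\ref{p:core}, up to $o(1)$ the even outputs have the target law and are independent of the odd inputs. Finally compute $\nu^*$ from the even outputs, and convert the odd half in the same way.
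\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Write $K_P,K_Q$ for the divergences at $(\alpha_-,\alpha_+)$, and first let $\Delta\to0$. We may assume that $z$ is bounded away from zero. Since $|\rho_Q-\rho_P|\le C|\Delta|$, this implies $|\Delta|\ge c/\sqrt\lambda$. Put
\[
D=\lfloor2\lambda/(K_P+K_Q)\rfloor,
\]
so that $D\to\infty$ and $D\le C\lambda^2$. Choose $m\asymp n/D$ consecutive blocks $(\nu_j,\nu_j+D]$ inside $[\delta_0n,(1-\delta_0)n]$, and let $f_j$ be the step function with $\tau=\nu_j/n$.

Let $\mathcal L_j^P$ and $\mathcal L_j^Q$ be the log-likelihood ratios of $\alpha_+$ against $\alpha_-$ on block $j$ in the two models. Under $f_j$ they have variances $(2+o(1))\lambda$. Their means satisfy
\[
\frac{DK_Q-\lambda}{\sqrt{2\lambda}}=(1+o(1))z,\qquad
\frac{DK_P-\lambda}{\sqrt{2\lambda}}=-(1+o(1))z .
\]
By (R1) and the Berry--Esseen theorem, both are asymptotically normal.

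Let $\mathcal A_j$ be the event that $j$ is the first block with $\mathcal L_j^Q(Y)\ge\lambda$. Under $Q_{f_j}^n$, each earlier block reaches $\lambda$ with probability at most $1/n$. Hence
\[
Q_{f_j}^n(\mathcal A_j)\ge Q_{f_j}^n(\mathcal L_j^Q\ge\lambda)-m/n=\Phi(z)-o(1).
\]
Now let $Y$ be produced by an online converter. The events $\mathcal A_j$ are disjoint. When all inputs have law $P_{\alpha_-}$, one of them therefore has probability at most $1/m$. For this $j$, the event depends only on $X_1,\dots,X_{\nu_j+D}$ and the randomization. A change of measure, with $t=\lambda-\lambda^{1/4}$, gives
\[
\Pr\nolimits_{f_j}(Y\in\mathcal A_j)\le P_{f_j}^n(\mathcal L_j^P>t)+e^t/m=\Phi(-z)+o(1).
\]
Subtracting proves the first claim.

For fixed levels with $K_Q>K_P$, use the same blocks. Then $DK_Q/\lambda$ and $DK_P/\lambda$ converge to limits above and below one, respectively. By the law of large numbers, the two probabilities tend to one and to zero.
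\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:ex}]
i. Standardize the sufficient statistic at $a$, and let $s(a)$ be its skewness there. If the natural parameter moves by $t$, then $K_P=t^2/2+s(a)t^3/3+O(t^4)$, while $\theta$ moves by $h=t+s(a)t^2/4+O(t^3)$. Hence
\[
K_P(a,a+h)=\frac{h^2}{2}+\frac{s(a)h^3}{12}+O(h^4),\qquad
\rho_P(a,a+h)=1+\frac{s(a)h}{12}+O(h^2).
\]
We have $\rho_{\mathcal N}=1$, and both signs of $h$ occur. So for $\delta_n\to0$, in both directions, $z_n^*=(s_*+o(1))\delta_n\sqrt\lambda/(12\sqrt2)$.

ii. Here $K_P(a,a+h)=\log(1+h^2/2)$ \citep{CN19}. Thus $\rho_P\le1$ and $\rho_P=1-h^2/8+O(h^4)$. This gives $z_n^*=0$ from $\mathcal N$ to $P$, and $z_n^*=(1+o(1))\delta_n^2\sqrt\lambda/(8\sqrt2)$ from $P$ to $\mathcal N$.

Formula \eqref{eq:main} now gives the last claim of ii, and both displayed formulas when $\delta_n\le\lambda^{-1/5}$. At $\delta_n=\lambda^{-1/5}$ the displayed expressions tend to one. Since the deficiency is nondecreasing in $\delta_n$, they remain valid for larger $\delta_n$.
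\end{proof}

\section{Discussion}\label{s:dis}

For segmented regression with jumps of size at most $(\log n)^{-\gamma}$, regular noise models with equal Fisher information are interchangeable offline. Online, they are ordered by their Kullback--Leibler divergences, and \eqref{eq:main} gives the exact asymptotic cost of violating that order. The reason is that an online procedure must act once its log-likelihood ratio reaches about $\log n$. That ratio fluctuates by about $\sqrt{\log n}$, so a relative difference of order $(\log n)^{-1/2}$ in its drift becomes visible.

The results have several limits. Total variation controls bounded losses, such as false alarm probabilities, probabilities of exceeding a given delay and truncated quadratic risks. It does not control the untruncated normalized quadratic risk of \citet{HLM25}. The converter is a theoretical device: the error bounds in our proof decay only as powers of $\log n$, and we make no claim of computational efficiency. Finally, the upper bound is not proved for jumps that decay more slowly than every power of $\log n$. By Theorem~\ref{t:lower}, this matters for vanishing jumps only when $z_n^*$ does not tend to infinity, as in the conversion from Gaussian to Cauchy data. That range remains open, as do serially dependent observations and vector-valued parameters.

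\end{document}
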